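# A Short Convergence Proof for Yuan's Trust Region Algorithm for Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the global convergence theorem for Yuan's Jacobi-type trust region algorithm. The theorem assumes continuously differentiable utilities, bounded iterates and model matrices, a Cauchy condition on the steps, and uniform positive definiteness of a weighted Jacobian of the residual. It concludes that the smallest residual found tends to zero. Our proof averages over the iterations instead of estimating the change in the merit function. It also covers a uniformly negative definite weighted Jacobian, provided that the projection is inactive at the iterates or the models use the projected gradient. An example shows that, for this sign, the conclusion can fail without such a proviso.

**Keywords:** Nash equilibrium, trust region, global convergence, averaging

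**AMS Subject Classification:** 65K05, 90C99

## 1 Introduction

In a Nash equilibrium problem (NEP), each player $v=1,\dots,N$ chooses $x_v$ from a nonempty closed convex set $X_v\subset\mathbb R^{n_v}$ so as to minimize a utility $u_v(x_v,x_{-v})$, where $x_{-v}$ collects the choices of the others. Put $X=X_1\times\dots\times X_N\subset\mathbb R^n$, let $\Pi_X$ be the Euclidean projection onto $X$, and define

$$g(x)=\big(\nabla_{x_v}u_v(x)\big)_{v=1}^N,\qquad F(x)=\Pi_X(x-g(x))-x. \tag{1.1}$$

The zeros of the residual $F$ are the stationary points of the game. They are equilibria when every utility is convex in its player's own variable.

Yuan [6] proposed an algorithm that gives each player a separate trust region. His main result, Theorem 3.1 of [6], is that the residuals of the iterates are not bounded away from zero when a weighted Jacobian of $F$ is uniformly positive definite. Later work includes a Jacobi-type Newton method [2] and a trust region method for a reformulation of generalized games [3]. We know of no other proof of Yuan's theorem.

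The proof in [6] is prepared by four lemmas. It treats finitely and infinitely many successful iterations separately, and it rests on a second order expansion of a merit function. We need neither those lemmas, nor the case distinction, nor the expansion. We keep two of Yuan's observations and prove them directly: if convergence fails, then successful iterations have density zero, and the steps line up with the residual. We then average with weights $1/k$. Two telescoping sums show that the residual has mean zero and is uncorrelated with the iterate, and definiteness forces it to vanish on average. Averages weighted by step sizes are a classical tool for monotone operators (see Bruck [1] and Lions [4]), and weighted monotonicity conditions for games go back to Rosen [5].

The sign of the hypothesis needs care. Formula (1.1) is the definition in [6], but equation (3.34) there uses the opposite sign for $F$. In addition, equations (3.30)–(3.31) there replace the gradient in the model by the projected gradient. We prove the theorem with the sign as stated, for arbitrary closed convex $X_v$, and show that its hypothesis makes the two gradients equal. We also treat the opposite sign, which is the natural one for convex players. For that sign the difference between the two gradients matters.

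Section 2 recalls the algorithm and Section 3 contains the proof. Section 4 discusses the hypotheses and gives the counterexample for the opposite sign.

## 2 The Jacobi-type Trust Region Algorithm

Norms are Euclidean. We write $x^k$ for the $k$-th iterate, $g^k=g(x^k)$ and $F^k=F(x^k)$, and a subscript $v$ selects the block of player $v$. Thus $-F_v^k$ is the projected gradient $\hat g_{v,k}$ of [6].

Fix constants $\tau_v,\delta_v>0$ and $\beta_1,\beta_2\in(0,1)$, and symmetric positive definite matrices $G_v$. Set

$$G=\operatorname{Diag}(G_1,\dots,G_N),\qquad D=\operatorname{Diag}(\delta_1I,\dots,\delta_NI),\qquad M=DG.$$

Both $M$ and $MD$ are symmetric positive definite. The merit function and its best value so far are

$$\psi(x)=F(x)^TGF(x),\qquad \eta_k=\min_{i\le k}\psi(x^i).$$

At iteration $k$, player $v$ has a symmetric matrix $B_{v,k}$ and a parameter $t_{v,k}\ge0$. With $h_{v,k}=1/(\tau_v+t_{v,k})$, the player's model and constraints are

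$$\phi_{v,k}(d)=u_v(x^k)+(g_v^k)^Td+\tfrac12d^TB_{v,k}d, \tag{2.1}$$

$$\|d\|\le h_{v,k}\|F_v^k\|,\qquad x_v^k+d\in X_v. \tag{2.2}$$

A trial step $d_v^k$ has the predicted and actual reductions

$$Pred_{v,k}=\phi_{v,k}(0)-\phi_{v,k}(d_v^k),\qquad Ared_{v,k}=u_v(x^k)-u_v(x_v^k+d_v^k,x_{-v}^k).$$

Let $r_{v,k}=Ared_{v,k}/Pred_{v,k}$ and $Pred_k=\sum_vPred_{v,k}$.

**Algorithm 2.1** (Yuan [6]).

*Step 1.* Choose $x^1\in X$ and $t_{v,1}>0$, and set $k=1$.

*Step 2.* Stop if $F^k=0$. Otherwise each player obtains $d_v^k$ by minimizing (2.1) subject to (2.2), possibly inexactly.

*Step 3.* Put $x_v^{k+1}=x_v^k+d_v^k$ if $r_{v,k}>0$, and $x_v^{k+1}=x_v^k$ otherwise.

*Step 4.* Call $k$ *successful* if $\eta_k-\psi(x^{k+1})\ge\beta_1Pred_k$. Put

$$t_{v,k+1}=\begin{cases}\max(t_{v,k}-\delta_v,0)&\text{if $k$ is successful and } r_{v,k}\ge\beta_2,\\ t_{v,k}&\text{if $k$ is successful and } 0<r_{v,k}<\beta_2,\\ t_{v,k}+\delta_v&\text{otherwise.}\end{cases}$$

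*Step 5.* Choose the matrices $B_{v,k+1}$, increase $k$ by one, and return to Step 2.

If $F_v^k=0$, then $d_v^k=0$ and $r_{v,k}$ is undefined. Any value may then be assigned to it.

## 3 Convergence Properties

Let $J$ denote the Jacobian of $F$. A matrix function $A(x)$, not necessarily symmetric, is *uniformly positive definite* on a set if $w^TA(x)w\ge\mu\|w\|^2$ there, for all $w$ and a fixed $\mu>0$. We use the standard property of projections

$$(y-\Pi_Xy)^T(p-\Pi_Xy)\le0\qquad(y\in\mathbb R^n,\ p\in X). \tag{3.1}$$

The first lemma shows that Yuan's hypothesis makes the projection inactive.

**Lemma 3.1.** *If $F$ is differentiable at $x$ and $MJ(x)$ is positive definite, then $F(x)=-g(x)$.*

*Proof.* Let $P(y)=y+F(y)\in X$ and $a=x-g(x)-P(x)$. By (3.1), the function $a^TP(y)$ has a maximum at $y=x$, so $a^T(I+J(x))=0$. For $w=M^{-1}a$ this gives

$$w^TMJ(x)w=a^TJ(x)w=-a^Tw=-w^TMw\le0.$$

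Hence $w=0$, and so $a=0$, which is the assertion. □

The second lemma is the averaging argument. It applies to either sign.

**Lemma 3.2.** *Let $F$ be uniformly continuous on a bounded convex set $S$. Suppose that, for some $\mu>0$ and $\sigma\in\{1,-1\}$,*

$$\sigma\,(x-y)^TM\big(F(x)-F(y)\big)\ge\mu\|x-y\|^2\qquad(x,y\in S). \tag{3.2}$$

*If a sequence $x^k\in S$ satisfies*

$$kD(x^{k+1}-x^k)=F^k+o(1), \tag{3.3}$$

*then $\liminf_{k\to\infty}\|F^k\|=0$.*

*Proof.* Note that $F$ is bounded on $S$, so $x^{k+1}-x^k\to0$. Define

$$E_m[a_k]=\Big(\sum_{k\le m}\frac{a_k}{k}\Big)\Big/\sum_{k\le m}\frac1k .$$

Since $\sum1/k$ diverges, $E_m[a_k]\to0$ if $a_k\to0$. By telescoping, the same is true if $a_k=k(b_{k+1}-b_k)$ with $b_k$ bounded. Taking $b_k=Dx^k$ and $b_k=\frac12(x^k)^TMDx^k$, we obtain from (3.3)

$$E_m[F^k]\to0,\qquad E_m[(x^k)^TMF^k]\to0.$$

Now average (3.2) with $x=x^k$ and $y=z_m:=E_m[x^k]\in S$. The term containing $F(z_m)$ drops out, leaving

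$$\mu E_m\|x^k-z_m\|^2\le\sigma\big(E_m[(x^k)^TMF^k]-z_m^TME_m[F^k]\big)\to0.$$

As $F$ is bounded and uniformly continuous, for each $\varepsilon>0$ there is a $C$ with $\|F(x)-F(y)\|\le\varepsilon+C\|x-y\|^2$ on $S$. Hence $e_m:=E_m\|F^k-F(z_m)\|\to0$, and

$$E_m\|F^k\|\le e_m+\|F(z_m)\|\le2e_m+\|E_m[F^k]\|\to0.$$

The lemma follows. □

**Assumption 3.1.**

1. The iterates lie in a bounded convex set $S$, and the $u_v$ are continuously differentiable on $S$, by which we mean on an open set containing $\overline S$.
2. There is a $b\ge1$ with $\|B_{v,k}\|\le b$ for all $v,k$.
3. The steps satisfy (2.2), and $\phi_{v,k}(d_v^k)\le\phi_{v,k}(\alpha F_v^k)$ whenever $0<\alpha\le\min(1,h_{v,k})$.

These conditions are contained in Assumptions 3.1 and 3.2 of [6]; Section 4 comments on the reading of the first. We do not need the bound on the Hessians of the $u_v$ assumed there. Part (a) of the following theorem is Yuan's theorem.

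**Theorem 3.1.** *Let Assumption 3.1 hold, and let $F$ be differentiable at each point of $S$. Suppose that either*

(a) *$MJ(x)$ is uniformly positive definite on $S$, or*

(b) *$-MJ(x)$ is uniformly positive definite on $S$, and $F^k=-g^k$ for all $k$ (as happens when $X=\mathbb R^n$).*

*Then Algorithm 2.1 stops at a stationary point, or $\eta_k\to0$.*

*Proof.* Suppose not, so that $\|F^k\|\ge\varepsilon>0$ for all $k$. The map $F$ is continuous on the compact set $\overline S$, and the mean value theorem gives (3.2). By Lemma 3.2, we reach a contradiction once we verify (3.3).

In both cases $F^k=-g^k$, by Lemma 3.1 in case (a). So Assumption 3.1 gives, for $0<\alpha\le\min(1,h_{v,k})$,

$$Pred_{v,k}=(F_v^k)^Td_v^k-\tfrac12(d_v^k)^TB_{v,k}d_v^k\ \ge\ \alpha\big(1-\tfrac12b\alpha\big)\|F_v^k\|^2. \tag{3.4}$$

*The radii.* Since $t_{v,k}=O(k)$, there is a $c\in(0,1/b]$ such that $\alpha=c/k$ is allowed in (3.4) for all $v$ and $k$. Thus $Pred_k\ge c\varepsilon^2/(2k)$. Each successful iteration lowers the nonincreasing, nonnegative sequence $\eta_k$ by at least $\beta_1Pred_k$. Hence the set $\mathcal I$ of successful iterations satisfies $\sum_{i\in\mathcal I}1/i<\infty$.

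For every $m$, the number of its elements up to $k$ is at most $m+k\sum_{i\in\mathcal I,\,i>m}1/i$, so this number is $o(k)$. Now $t_{v,k}$ increases by $\delta_v$ at each unsuccessful iteration and never changes by more than $\delta_v$. Therefore

$$k\delta_vh_{v,k}\to1. \tag{3.5}$$

*The steps.* Fix $v$ and write $f=F_v^k$, $d=d_v^k$, $h=h_{v,k}$. For large $k$ we may take $\alpha=h$ in (3.4). Together with $\|d\|\le h\|f\|$, this gives $f^Td\ge h(1-bh)\|f\|^2$, whence

$$\|d-hf\|^2\le2h^2\|f\|^2-2hf^Td\le2bh^3\|f\|^2.$$

Since $f$ is bounded, (3.5) yields $k\delta_vd=f+o(1)$. This is block $v$ of (3.3) along the iterations at which the step is accepted.

Finally, $d=O(1/k)$ and $\nabla u_v$ is uniformly continuous near $\overline S$, so

$$k\delta_vAred_{v,k}=-(g_v^k)^Tf+o(1)=\|f\|^2+o(1). \tag{3.6}$$

If $f\ne0$, then $Pred_{v,k}>0$ by (3.4), and rejection means $Ared_{v,k}\le0$. By (3.6), $f\to0$ along the iterations at which the step is rejected. There $x_v^{k+1}=x_v^k$, so block $v$ of (3.3) holds along these iterations too. □

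Taking $G=I$ and equal $\delta_v$ in part (a) gives Corollary 3.2 of [6]. A small change to the model removes the proviso from part (b).

**Corollary 3.1.** *Replace $g_v^k$ by the projected gradient $-F_v^k$ in (2.1), and let Assumption 3.1 hold for this model. If $F$ satisfies (3.2), in particular if $-MJ(x)$ is uniformly positive definite on $S$, then the algorithm stops at a stationary point or $\eta_k\to0$.*

*Proof.* Now (3.4) holds by the definition of the model. The only other use of $F^k=-g^k$ was in (3.6), where a lower bound suffices. Inequality (3.1) for $X_v$, with $y=x_v^k-g_v^k$ and $p=x_v^k$, supplies this bound: $-(g_v^k)^Tf\ge\|f\|^2$. □

## 4 Discussion

For a single unconstrained player we have $J=-\nabla^2u$. The sign stated in [6] therefore corresponds to concavity, and the sign in part (b) to convexity. One might hope to correct the sign and leave the rest of the theorem unchanged. The following example shows that this is impossible, even with smooth data and exact steps. It plays no part in the proof above.

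**Example 4.1.** Let $N=2$, and let $X_1=X_2$ be the closed unit disc in $\mathbb R^2$. Let $Q$ be a rotation through an angle whose cosine is $1/5$. Choose smooth functions $s,\tilde s$ on $[0,\infty)$ such that

- $s(r)=3r/2$ near $0$, $\ 0\le s'\le3/2$, and $s=1$ on $[3/4,\infty)$;
- $\tilde s=s$ on $[0,3/4]$, $\ \tilde s\ge1$ on $[3/4,\infty)$, and $\tilde s(1)=5$.

The maps $T(z)=s(\|z\|)z/\|z\|$ and $q(z)=\tilde s(\|z\|)Qz/\|z\|$, extended by zero at the origin, are smooth. Put

$$u_1(x)=\tfrac12\|x_1-q(x_2)\|^2,\qquad u_2(x)=\tfrac12\|x_2-q(x_1)\|^2.$$

The projection of $q(z)$ onto the disc is $QT(z)$, so

$$F(x)=\big(QT(x_2)-x_1,\ QT(x_1)-x_2\big).$$

The Jacobian $T'(z)$ is symmetric, with eigenvalues $s'(r)$ and $s(r)/r$ at $r=\|z\|>0$. Hence $\|T'-\frac34I\|\le\frac34$ everywhere. Since $Q+Q^T=\frac25I$, we obtain

$$-w^TJ(x)w\ge\|w\|^2-\big(\tfrac3{10}+\tfrac32\big)\|w_1\|\|w_2\|\ge\tfrac1{10}\|w\|^2\qquad(x,w\in\mathbb R^4).$$

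Run Algorithm 2.1 with $G=I$, $B_{v,k}=I$, $\tau_v=\delta_v=t_{v,1}=1$ and exact subproblem solutions. The models are then exact. Since $h_{v,k}\le1$, the Cauchy steps are feasible, so Assumptions 3.1 and 3.2 of [6] hold with $S=X$.

Suppose that $x^k=(z,z)$ with $\|z\|=1$, and that $t_{1,k}=t_{2,k}$. Both players compute the same trial point $y$, namely the point nearest to $q(z)=5Qz$ in the intersection of the disc with the trust region. If $\|y\|<1$, then by convexity $y$ is also the point nearest to $q(z)$ in the trust region alone, so it lies on the segment $[z,q(z)]$. But $z^T(q(z)-z)=0$, so this segment misses the open disc. Hence $\|y\|=1$.

The two players have the same ratio and make the same updates, so our supposition holds again at iteration $k+1$. From any starting point $(z,z)$ with $\|z\|=1$ we therefore get

$$\psi(x^k)=2\|Qz-z\|^2=16/5\qquad\text{for all }k,$$

although $-MJ$ is uniformly positive definite and the origin is an equilibrium. □

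Finally, Assumption 3.1 reads differentiability on $S$ as differentiability near $\overline S$. Some such reading is needed in [6] as well, because trial points need not lie in $S$. For instance, take one player with $X=\mathbb R$, $S=(0,1)$, $x^1\in S$ and $B_{1,k}=0$. Let $u(x)=-x-x^2/2$ for $x<1$, and $u(x)=0$ otherwise. Then $J=1$ on $S$. Every trial step is positive, and those that leave $S$ are rejected, so the iterates stay in $S$, where $F>1$.
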